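\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,dsfont,geometry,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eins}{\mathds{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\skal}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\title[The hierarchical block spin Potts model]{The critical number of colors in the hierarchical block spin Potts model near inverse-square decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\subjclass{Primary 82B28, Secondary 82B20, 82B26}
\keywords{block spin Potts model, hierarchical model, order of the phase transition, renormalization group}

\begin{abstract}
We study the block spin Potts model with $q\ge3$ colors in which the blocks are nested as in Dyson's binary hierarchical model and the interaction decays like the power $-1-\sigma$ of the hierarchical distance. Put $\vep=2^{1-\sigma}-1$. For every $\eta>0$ and all $\sigma<1$ sufficiently close to $1$, we prove that the phase transition is continuous if $\vep q\le 8/27-\eta$ and discontinuous if $\vep q\ge 8/27+\eta$. In particular, for every number of colors the transition is continuous once $\sigma$ is close enough to $1$. In this continuous regime we obtain the exact exponents of the critical isotherm and of the critical fluctuations. In the limit $\vep\to0$, $\vep q\to a\in(8/27,\infty)$, we find the asymptotics of the critical temperature and of the jump of the magnetization. The constant $8/27$ marks the collision of two fixed points of a planar recursion that approximates the renormalization group.
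\end{abstract}

\maketitle

\section{Introduction}

Block spin models lie between mean-field models and lattice models. The sites are divided into groups, and two spins interact more strongly if they belong to the same group. The version with Potts spins, which take one of $q\ge3$ colors, was introduced by Kn\"opfel, L\"owe and Sambale \cite{KLS20}, and its fluctuations were analyzed in \cite{JLS21}. By one of the main results of \cite{KLS20}, the equilibria for a fixed number of equal blocks are those of a Curie--Weiss--Potts model \cite{EW90} with an averaged interaction strength. Hence the magnetization jumps at the critical temperature, whatever the number of blocks and colors.

The lattice models that one would like to approximate in this way are richer. On $\mathbb Z^2$ the transition is continuous for $q\le4$ \cite{DST17} and discontinuous for $q>4$ \cite{DGHMT21}. In general one expects a critical number of colors $q_c$, depending on the dimension and on the decay of the interaction, at which a critical and a tricritical fixed point of the renormalization group collide and disappear \cite{NBRS79,CNS80}. For chains with interaction $|i-j|^{-1-\sigma}$, such a curve $q_c(\sigma)$ has been studied numerically, e.\,g.\ in \cite{BDD99}.

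However, the rigorous results known to us for $q\ge3$ on non-planar lattices all concern the discontinuous side. They cover large $q$ \cite{KS82}, high dimension \cite{BC03}, interactions close to mean field \cite{BCC06}, and the inverse-square chain \cite{ACCN88}. These arguments do not locate $q_c$, and they do not produce a continuous transition.

The purpose of this note is to show that a critical number of colors appears in the block spin Potts model once the blocks are nested on all scales, and to compute it asymptotically. We group the sites in pairs, the pairs in pairs, and so on, and let the interaction decay like the power $-1-\sigma$ of the size of the smallest common block. This is the Potts version of Dyson's hierarchical model \cite{Dys69}. Its critical behavior has been analyzed rigorously for Ising-type spins (e.\,g.\ \cite{BS75,KW94}) and for percolation \cite{Hut24}; for Potts spins in the physics literature see \cite{Kim80}.

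We take $\sigma<1$ close to $1$, so that $\vep=2^{1-\sigma}-1$ is small. Theorem \ref{thm:main} states that for each $\eta>0$ and sufficiently small $\vep$, the transition is continuous for all $3\le q\le(8/27-\eta)/\vep$ and discontinuous for all $q\ge(8/27+\eta)/\vep$. In this sense
\[
q_c(\sigma)\sim\frac{8}{27\log 2}\cdot\frac1{1-\sigma}\qquad\text{as }\sigma\uparrow1 .
\]
In the first regime we also determine two critical exponents exactly. Theorem \ref{thm:jump} gives the asymptotic size of the jump when $\vep\to0$ and $\vep q$ has a finite limit larger than $8/27$.

Our main tool is a renormalization step whose errors are uniform in $q$. The law of the magnetization of a block of size $2^k$ lives in dimension $q-1$, but we show that two numbers control it. The first is an effective inverse temperature $T_k$, or equivalently $y_k=qe^{-T_k}$. The second is the weight $Z_k$ of a free block relative to an ordered one. They satisfy
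\[
Z_{k}\approx Z_{k-1}^2+y_{k},\qquad \log\frac{T_{k}}{T_{k-1}}\approx\vep-\frac{2Z_ky_k}{q}.
\]
The first relation says that a free block either consists of two independent halves or has one predominant color. The second says that the interaction grows by the factor $1+\vep$ per level, while a fraction $Z_ky_k/q$ of the blocks drops out of the surrounding order. A fixed point has to solve $\vep q=2Z^2(1-Z)$. This equation has two solutions in $(0,1)$ if $\vep q<8/27$ and none if $\vep q>8/27$.

Section 2 defines the model. Section 3 gives two finite-size criteria for the absence of magnetization, and Section 4 contains the renormalization step. In Section 5 we determine the order of the transition, and in Section 6 the size of the jump.

Let us mention the ideas we build on. The closest precursor is the work of Berker, Andelman and Aharony \cite{BAA80,AB81}. Using a Migdal--Kadanoff recursion with vacancies, they studied the short-range model in dimension $d\downarrow1$ with $q\to\infty$ and found a collision of fixed points at $\log q_c\sim2/(d-1)$. The expansion around $\sigma=1$ for long-range chains goes back to Kosterlitz \cite{Kos76}; see \cite{Car81} for Potts spins. These works are not rigorous. Locating the critical orbit between two open sets of temperatures is in the spirit of Bleher and Sinai \cite{BS75}. We do not decide the order of the transition when $\vep q=8/27+o(1)$, we do not prove convergence to a fixed point, and we make no claim about the translation invariant chain on $\mathbb Z$.

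\section{The model}

Fix an integer $q\ge3$ and $\sigma\in(0,1)$, and write $\theta:=2^{1-\sigma}=1+\vep$. We assume $\vep\le10^{-5}$ throughout. Let $S_n:=\{1,\ldots,2^n\}$. The \emph{blocks of level $k$} are the sets $S_k+2^kj$, $j\ge0$. Each block of level $k+1$ is the union of two \emph{siblings} of level $k$. If $i$ lies in one of them and $j$ in the other, we put $|i-j|_H:=2^k$. For $\beta>0$ and $\omega\in\{1,\ldots,q\}^{S_n}$ let
\[
H_n(\omega):=-\beta\sum_{i<j}\frac{\eins_{\omega_i=\omega_j}-1/q}{|i-j|_H^{1+\sigma}},\qquad
\mu_n(\omega):=\frac{e^{-H_n(\omega)}}{\Xi_n},\qquad \Xi_n:=\sum_{\omega}e^{-H_n(\omega)}.
\]

Represent the colors by unit vectors $e_1,\ldots,e_q\in\R^{q-1}$ with $\skal{e_c,e_{c'}}=-1/(q-1)$ for $c\ne c'$. The magnetization of a block $B$ is $m_B:=|B|^{-1}\sum_{i\in B}e_{\omega_i}$. Then
\[
-H_n=\sum_{k=0}^{n-1}(1-\vep)t_k\sum_{\{B,B'\}}\skal{m_B,m_{B'}},\qquad
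t_k:=\frac{(q-1)\beta}{q(1-\vep)}\,\theta^k,
\]
where the inner sum runs over the sibling pairs of level $k$. Let $P_k$ be the law of $m_{S_k}$ under $\mu_k$. Up to normalization, $P_{k+1}$ is the image of
\begin{equation}\label{eq:rec}
e^{(1-\vep)t_k\skal{m,m'}}P_k(dm)P_k(dm')\quad\text{under}\quad(m,m')\mapsto\bar m:=\tfrac12(m+m').
\end{equation}

We call a finitely supported measure $\nu$ on $\R^{q-1}$ \emph{symmetric} if it is invariant under permutations of the colors. These permutations act irreducibly. So for symmetric $\nu$, every equivariant map $F\colon\R^{q-1}\to\R^{q-1}$ and every vector $v$,
\begin{equation}\label{eq:iso}
\int F\,d\nu=0,\qquad\int\skal{m,v}^2\,d\nu=\frac{\|v\|^2}{q-1}\int\|m\|^2\,d\nu .
\end{equation}
For $m\in\R^{q-1}$ we always write
\[
x:=\skal{m,e_1},\qquad u:=1-x,\qquad \xi:=m-e_1 .
\]

In terms of the blocks of level $k$, the levels $k,\ldots,n-1$ contribute
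\begin{equation}\label{eq:upper}
\frac12\sum_{B\ne B'}J_{BB'}\skal{m_B,m_{B'}}\le t_k\sum_B\|m_B\|^2
\end{equation}
to $-H_n$. Here $J_{BB'}\ge0$, and the row sums of $J$ equal $(1-\vep)\sum_{j<n-k}2^{-j}t_{k+j}$, which increases to $2t_k$ as $n\to\infty$. This contribution is at most $2^{-k}t_k$ per site in absolute value, and $2^{-k}t_k\to0$. Hence the pressure
\[
p(\beta,h):=\lim_{n\to\infty}2^{-n}\log\sum_\omega\exp\Big(-H_n(\omega)+h\sum_{i\in S_n}\skal{e_{\omega_i},e_1}\Big)
\]
exists. In particular, $p_k:=2^{-k}\log\Xi_k$ converges to $p(\beta,0)$. Let $m(\beta,h)$ be the right derivative of $p$ in $h$, and define
\[
m^*(\beta):=m(\beta,0)=\inf_{h>0}\frac{p(\beta,h)-p(\beta,0)}h\in[0,1],\qquad\beta_c:=\inf\{\beta:m^*(\beta)>0\}.
\]
The spontaneous magnetization $m^*$ is upper semicontinuous, so it is continuous at $\beta_c\in(0,\infty)$ if and only if $m^*(\beta_c)=0$. In this case we call the transition \emph{continuous}, and otherwise \emph{discontinuous}.

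\begin{lemma}\label{lem:press}
Let $Q\ll P_k$ be a probability measure with mean $\rho e_1$ and relative entropy $H(Q|P_k)$. Then
\[
t_k\rho^2+2^kh\rho-H(Q|P_k)\le2^k\big(p(\beta,h)-p_k\big)\le\log\int e^{t_k\|m\|^2+2^khx}\,dP_k .
\]
In particular, $p(\beta,0)\ge p_k$.
\end{lemma}

\begin{proof}
The upper bound follows from \eqref{eq:upper}. For the lower bound, use the Gibbs variational principle with the trial state in which the $m_B$ are independent with law $Q$, and let $n\to\infty$. The last claim is the case $Q=P_k$.
\end{proof}

\section{Two criteria for vanishing magnetization}

For $b\ge1$ put $Y_k(b):=\int(e^{bt_k\|m\|^2}-1)\,dP_k$. If $b>1$, Lemma \ref{lem:press} gives
\begin{equation}\label{eq:pressY}
2^k\big(p(\beta,h)-p_k\big)\le\log(1+Y_k(b))+\frac{4^kh^2}{4(b-1)t_k}.
\end{equation}

\begin{lemma}\label{lem:D1}
There is an absolute constant $\gamma\in(0,1]$ with the following property. If $Y_k(1)<\gamma(q-1)$ for some $k$, then $m^*=0$ in a neighborhood of $\beta$.
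\end{lemma}

\begin{proof}
Let $b\ge1$. Let $v,v'$ be independent copies of $\sqrt{bt_k}\,m$ under $P_k$, with norms $r,r'$. By Jensen's inequality the measure in \eqref{eq:rec} has mass at least $1$. Therefore
\[
1+Y_{k+1}(b)\le\mathbb E\,e^{\theta(r^2+r'^2)/4+\alpha\skal{v,v'}},\qquad\alpha:=\frac\theta2+\frac{2-\theta}b\le2-\frac\theta2 .
\]
Given $r$ and $r'$, the variable $\skal{v,v'}$ is bounded by $rr'$, and by \eqref{eq:iso} it has mean $0$ and variance $r^2r'^2/(q-1)$. Expanding the exponential, we get
\[
\mathbb E\big[e^{\alpha\skal{v,v'}}\mid r,r'\big]\le1+\frac{e^z-1-z}{q-1},\qquad z:=(2-\theta/2)rr'.
\]
Moreover, for an absolute constant $C_0\ge1$,
\[
e^{\theta(r^2+r'^2)/4}(e^z-1-z)\le C_0(e^{r^2}-1)(e^{r'^2}-1).
\]
Indeed, the left side is at most $e^{r^2+r'^2}$, which suffices if $r,r'\ge1$. If, say, $r\le1$, it is at most a constant times $r^2r'^2e^{r'^2/2+2r'}$. Finally, $(\mathbb Ee^{\theta r^2/4})^2\le(1+Y_k(b))^{\theta/2}$. Altogether,
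\[
Y_{k+1}(b)\le\frac34Y_k(b)+\frac{C_0}{q-1}Y_k(b)^2 .
\]

Put $\gamma:=1/(4C_0)$. By continuity there is $b>1$ such that $Y_k(b)<\gamma(q-1)$ in a neighborhood of $\beta$. There $Y_n(b)$ is non-increasing for $n\ge k$. Now \eqref{eq:pressY} at level $n$ with $h=2^{-n}\sqrt{t_n}$ gives $m^*=O(t_n^{-1/2})$, which tends to $0$.
\end{proof}

The second criterion is a quantitative form of the absence of order at $\sigma=1$.

\begin{lemma}\label{lem:D2}
For every $L\ge2$ there is $\vep(L)>0$ with the following property. If $\vep\le\vep(L)$ and $1+Y_k(2)\le L$ for some $k$, then $m^*=0$ in a neighborhood of $\beta$.
\end{lemma}

\begin{proof}
Let $l\ge2$ be an integer, let $\vep$ be so small that $\theta^l\le2$, and put $n=k+l$. We write $\mathbb E$ for the expectation under $\mu_n$. All limits below are for $l\to\infty$, at a rate depending on $L$ only.

Let $R$ be the average of $t_k\|m_B\|^2$ over the $2^l$ blocks of level $k$. By \eqref{eq:upper} and Jensen's inequality, the density of $\mu_n$ with respect to $\mu_k^{\otimes2^l}$ is at most $e^{2^lR}$. Hence $\mathbb Ee^{2^lR}\le L^{2^l}$, so $\mathbb Ee^{4R}\le L^4$ and $\mathbb ER\le\log L$.

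Let $v_j$ and $v_j'$ be $\sqrt{t_k}$ times the magnetizations of $S_{k+j}$ and of its sibling. All blocks of one level have the same marginal law. Therefore $\mathbb E\|v_j\|^2\le\log L$ and
\[
\mathbb E\|v_j\|^2-\mathbb E\|v_{j+1}\|^2=\tfrac14\mathbb E\|v_j-v_j'\|^2 .
\]
So for some $j<l$ we have $\mathbb E\|v_j-v'_j\|^2\le4l^{-1}\log L$, and the event $A:=\{\|v_j-v_j'\|>l^{-1/4}\}$ satisfies $\mu_n(A)\to0$.

Let $\mu'$ arise from $\mu_n$ by applying an independent uniform permutation to the colors in $S_{k+j}$. After this, the interaction of $S_{k+j}$ with its complement has mean zero. By convexity of relative entropy,
\[
H(\mu'|\mu_n)\le\sum_{i=j}^{l-1}2^{j-i}(1-\vep)\frac{t_{k+i}}{t_k}\,\mathbb E\skal{v_j,v_i'}\le4\log L .
\]
The entropy inequality $\mu'(A)\log(1/\mu_n(A))\le H(\mu'|\mu_n)+\log2$ gives $\mu'(A)\to0$. As second moments are bounded, $\int\|v_j-v'_j\|\,d\mu'\to0$. Under $\mu'$ the conditional mean of $v_j$ given $v_j'$ is zero, so
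\[
\mathbb E\|v_l\|\le\mathbb E\|v_j'\|\le\int\|v_j-v_j'\|\,d\mu'\to0 .
\]
Since $\|v_l\|^2\le R$ and $\mathbb Ee^{4R}\le L^4$, it follows that $Y_n(1)\le\mathbb E(e^{2\|v_l\|^2}-1)\to0$. For $l$ large in terms of $L$, Lemma \ref{lem:D1} applies.
\end{proof}

\section{The renormalization step}

Put $M:=4/\gamma\ge4$. In this section $T$ is always larger than a suitable absolute constant. The letter $C$ and the symbol $O$ refer to absolute constants, and $o(1)$ refers to $T\to\infty$, uniformly in $q$, $\vep$ and the measures involved.

A \emph{state} is a pair $(\nu,T)$, where $\nu$ is a symmetric measure such that
\[
\nu^+:=e^{T(2x-1)}\nu
\]
is a probability measure with mean $e_1$. One should think of $\nu^+$ as the law of a rescaled block magnetization in its own mean field. We write
\[
Z:=\nu(\R^{q-1}),\qquad\hat Z:=\max(1,Z),\qquad y:=qe^{-T}.
\]

Let $\Delta$ be the convex hull of $e_1,\ldots,e_q$, let $\pi(m)$ be the point of $\Delta$ nearest to $m$, and put $\tau(m):=\|m-\pi(m)\|$. The functions $\tau$ and $g:=\tau+\tau^2$ are convex, and
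\[
\tau\le\|m\|\le1+\tau,\qquad\tau\le\|\xi\|\le2+\tau .
\]
With $\lambda:=T-0.99\log q$ we define the weights
\[
w_j:=e^{jTg},\qquad w:=w_{20},\qquad\phi(v):=\|v\|^2e^{0.9\lambda\|v\|},\qquad\tilde\phi(v):=\|v\|^2e^{0.92\lambda\|v\|}.
\]
Let $\lambda\ge0$. Distinguishing whether $\|v\|\le1/T$ or not, we see that
\begin{equation}\label{eq:split}
e^{0.92\lambda\|v\|}w_j\le C+T^2\tilde\phi(v)w_j\qquad\text{for }v\in\{m,\xi\},\ 0\le j\le30 .
\end{equation}
A state is \emph{good} if $\lambda\ge T/200$ and
\begin{align*}
V&:=\int\phi(\xi)w\,d\nu^+\le q^{-0.96}T^{-10},\\
U&:=\frac1{q-1}\int\phi(m)w\,d\nu\le\hat Zq^{-0.98}T^{-10},\\
D&:=\int\tau^2w\,d\nu\le\hat ZT^{-4}.
\end{align*}
These bounds say that $\nu^+$ is concentrated near $e_1$, that under $\nu$ a given color is rarely visible, and that $\nu$ almost lives on $\Delta$. The numerical exponents are not optimized.

We will expand around $e_1$ on the first of the following regions, and around $0$ on the second:
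\[
R^+:=\{x>0.4\},\qquad R^0:=\{\skal{m,e_c}\le0.6\text{ for all }c\}.
\]

\begin{lemma}\label{lem:geo}
Let $\lambda\ge0$. If $m\in R^+$ and $v=\xi$, or if $m\in R^0$ and $v=m$, then
\[
\|v\|^2\le\tfrac34+7g\qquad\text{and}\qquad e^{T\|v\|^2}\le q^{3/4}e^{0.85\lambda\|v\|}w_7 .
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi(m)$ as a convex combination $\sum_c\alpha_ce_c$. Then
\[
\|\pi-e_1\|\le(1-\alpha_1)\sqrt{2q/(q-1)}\le\sqrt2\,(1-\skal{\pi,e_1}),\qquad\|\pi\|^2\le\max_c\skal{\pi,e_c}.
\]
In the first case this gives $\|v\|\le\sqrt2(0.6+\tau)+\tau$, and in the second $\|v\|\le\sqrt{0.6+\tau}+\tau$. In both, $\|v\|\le0.85+2.5\tau$. Hence $\|v\|^2\le\frac34+7g$ and $\|v\|^2\le0.85\|v\|+7g$. Multiply these inequalities by $0.99\log q$ and by $\lambda$, respectively, and add them.
\end{proof}

\begin{lemma}\label{lem:good}
A good state with $Z\le2M^2$ has the following properties.
\begin{enumerate}
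\item $\int w\,d\nu^+=1+o(1)$, $\ \int w\,d\nu=Z+o(1)$ and $\|\int\xi w\,d\nu^+\|\le40TV$.
\item $\nu(\|\xi\|\le T^{-2})=(1+o(1))e^{-T}$ and $y\le(1+o(1))Z$.
\item $\int(e^{T\|m\|^2}-1)w_1\,d\nu\le2q$ and $\int e^{2T\|m\|^2}d\nu\le e^{4T}Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w-1\le w\min(1,20Tg)\le40T\tau w$. By the Cauchy--Schwarz inequality, $\int w\,d\nu\le Z+40T(D\int w\,d\nu)^{1/2}$. The same holds for $\nu^+$ with $1$ and $V$ in place of $Z$ and $D$. Since $\int\xi w\,d\nu^+=\int\xi(w-1)\,d\nu^+$, we obtain (1).

By Chebyshev's inequality, $\nu^+(\|\xi\|\le T^{-2})=1-o(1)$. The $q$ balls of radius $T^{-2}$ around the $e_c$ are disjoint, and (2) follows.

For (3) we use $e^t-1\le te^t$ and Lemma \ref{lem:geo}. The region $R^0$ contributes at most $Tq^{7/4}U=o(q)$ to the first integral. Its complement is covered by the $q$ images of $\{x>0.6\}\subset R^+$. Since $e^{T\|m\|^2}\nu=e^{T\|\xi\|^2}\nu^+$, each image contributes at most $\int w\,d\nu^++Tq^{3/4}V=1+o(1)$. The second integral is at most $e^{2T}\int w\,d\nu\le e^{2T}(Z+1)$, because $\|m\|^2\le1+2g$. Finally, $Z\ge e^{-T}$ by (2).
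\end{proof}

The next inequality is the source of all contraction.

\begin{lemma}\label{lem:mid}
Let $0\le\lambda\le T$. For all vectors $v,v'$ with midpoint $\bar v$,
\[
1.01\,\tilde\phi(\bar v)\le0.3\big(\phi(v)+\phi(v')\big)+\tfrac12\skal{v,v'}+CT^2\skal{v,v'}^2e^{0.9\lambda(\|v\|+\|v'\|)}.
\]
\end{lemma}

\begin{proof}
Put $r^2:=\frac12(\|v\|^2+\|v'\|^2)$, so that $\|\bar v\|^2=\frac12r^2+\frac12\skal{v,v'}\le r^2$. As $t\mapsto te^{0.9\lambda\sqrt t}$ is convex, the first term on the right is at least $0.6r^2e^{0.9\lambda r}$. Let $X:=1.01\tilde\phi(\bar v)-\frac12\skal{v,v'}$.

If $r\le0.01/T$, then $X\le1.03\|\bar v\|^2-\frac12\skal{v,v'}\le0.53r^2$. If $|\skal{v,v'}|\le0.01r^2$, then $\|\bar v\|^2\le0.505r^2$ and $X\le0.52r^2e^{0.9\lambda r}$. In the remaining case $r^2\le10^8T^2\skal{v,v'}^2$, and we use $X\le2r^2e^{0.9\lambda(\|v\|+\|v'\|)}$.
\end{proof}

After one step of \eqref{eq:rec} the normalization of a state will hold only approximately. Let $qe^{-T}\le2M$, which implies $\lambda\ge T/200$, and let $T\le\tilde T\le\theta T$. For a symmetric measure $\tilde\nu$ of mass $\tilde Z\le2M^2$ put
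\[
\tilde\nu^+:=e^{\tilde T(2x-1)}\tilde\nu,\qquad\ell_0:=\tilde\nu^+(\R^{q-1})-1,\qquad\ell_1:=\int u\,d\tilde\nu^+ .
\]
We call $(\tilde\nu,\tilde T)$ \emph{almost good} (relative to $T$) if $|\ell_0|,|\ell_1|<\ell:=q^{-0.99}T^{-7}$ and
\begin{align*}
\tilde V&:=\int\tilde\phi(\xi)w_{28}\,d\tilde\nu^+<0.7\,q^{-0.96}T^{-10},\\
\tilde U&:=\frac1{q-1}\int\tilde\phi(m)w_{29}\,d\tilde\nu<0.7\max(1,\tilde Z)\,q^{-0.98}T^{-10},\\
\tilde D&:=\int\tau^2w_{30}\,d\tilde\nu<0.7\max(1,\tilde Z)\,T^{-4}.
\end{align*}
Here all weights are those belonging to $T$.

\begin{lemma}\label{lem:norm}
Let $(\tilde\nu,\tilde T)$ be almost good. There are $\delta=\ell_1+O(q^{-1.9}T^{-13})$ and $A=1+o(1)$ such that the image $\nu'$ of $A\tilde\nu$ under $m\mapsto m/(1-\delta)$, together with $T':=(1-\delta)^2\tilde T$, is a good state. In particular, $|\delta|\le2\ell$, $Z'=\tilde Z+o(1)$ and $T'=\tilde T+o(1)$.
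\end{lemma}

\begin{proof}
For any $\delta$ and $A$, the measure $(\nu')^+$ is the image of $Ae^{-\tilde T\delta^2}e^{2\tilde T\delta u}\tilde\nu^+$. It is invariant under the permutations fixing color $1$, so its mean is a multiple of $e_1$. After normalization the mean equals $e_1$ if and only if
\[
G(\delta):=\int(u-\delta)e^{2\tilde T\delta u}\,d\tilde\nu^+=0 .
\]
Let $|\delta|\le2\ell$. As $|u|\le2+\tau$, we have $e^{2\tilde T|\delta u|}\le(1+o(1))w_1$ and $|e^{2\tilde T\delta u}-1|\le CT\ell|u|w_1$. Using \eqref{eq:split}, we obtain
\[
G(\delta)=\ell_1-\delta+O\big(T\ell(\tilde V+\ell)\big)=\ell_1-\delta+O(q^{-1.9}T^{-13}).
\]
The intermediate value theorem provides $\delta$. By the same bounds, the normalizing constant is $A=1+o(1)$.

Let $\lambda',\phi',w'$ belong to $T'$, and write $m^\circ:=m/(1-\delta)$. We have $\lambda'\ge0.01T'-C\ge T'/200$ and $\lambda'\le\lambda+\vep T+o(1)\le1.01\lambda$. Also $\|m^\circ-m\|\le C\ell(1+\tau)$ and $m^\circ-e_1=(\xi+\delta e_1)/(1-\delta)$. Consequently,
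\begin{gather*}
w'(m^\circ)\le(1+o(1))w_{21}(m),\qquad\tau(m^\circ)^2\le1.01\tau(m)^2+C\ell^2,\\
\phi'(m^\circ)\le1.01\tilde\phi(m),\qquad\phi'(m^\circ-e_1)\le1.01\tilde\phi(\xi)+C\ell^2e^{0.92\lambda\|\xi\|}.
\end{gather*}
With \eqref{eq:split} and $w_{21}\le C+T^2\tau^2w_{21}$, this gives
\[
V'\le1.02\tilde V+C\ell^2,\qquad U'\le1.02\tilde U,\qquad D'\le1.02\tilde D+C\ell^2 .
\]
So the new state is good.
\end{proof}

\begin{proposition}\label{prop:step}
Let $(\nu,T)$ be a good state with $Z\le M$. Put $K:=(1-\vep)T$ and $\tilde T:=\theta T$, and let $\tilde\nu$ be the image of $e^{K\skal{m,m'}}\nu\otimes\nu$ under $(m,m')\mapsto\bar m$. Then $(\tilde\nu,\tilde T)$ is almost good, and the good state of Lemma \ref{lem:norm} satisfies
\[
Z'=Z^2+y'+o(1),\qquad q\delta=(Z'+o(1))\,y'+O(T^{-8}).
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:good}(2), $e^{-T}\le2M/q$. Since $K=2T-\tilde T$, comparing exponents shows that
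\[
\tilde\nu^+\text{ is the image of }e^{K\skal{\xi,\xi'}}\nu^+\otimes\nu^+\text{ under }(m,m')\mapsto\bar m .
\]
So $\nu^+$ obeys the same recursion around $e_1$ as $\nu$ does around $0$.

\emph{Step 1: a bound for pairs.} We treat two cases together. Either $(v,v')=(\xi,\xi')$ and $\bar m\in R^+$, or $(v,v')=(m,m')$ and $\bar m\in R^0$. Put
\[
s:=K\skal{v,v'},\qquad W:=w(m)w(m'),\qquad\Gamma:=\skal{v,v'}^2e^{0.9\lambda(\|v\|+\|v'\|)}W .
\]
Over all pairs, $\Gamma$ has $\nu^+\otimes\nu^+$-integral at most $V^2$ in the first case. In the second case its $\nu\otimes\nu$-integral is $(q-1)U^2$, by \eqref{eq:iso}.

We have $s_+\le T\|\bar v\|^2$, and $w_{40}(\bar m)\le W$ by convexity. Lemma \ref{lem:geo} gives $1+\|\bar v\|^2\le2w_3(\bar m)$. Using that lemma once more, and $0.85+0.92\le1.8$, we get
\begin{equation}\label{eq:P1}
s^2e^{s_+}(1+\|\bar v\|^2)\,e^{0.92\lambda\|\bar v\|}w_{30}(\bar m)\le2T^2q^{3/4}\Gamma .
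\end{equation}
Note that $0\le e^s-1-s\le s^2e^{s_+}$, and hence $e^s\le1.01+Cs^2e^{s_+}$. By Lemma \ref{lem:mid},
\begin{equation}\label{eq:P2}
e^s\tilde\phi(\bar v)w_{30}(\bar m)\le\Big(0.3\big(\phi(v)+\phi(v')\big)+\tfrac12\skal{v,v'}\Big)W+CT^2q^{3/4}\Gamma ,
\end{equation}
and the right side is non-negative for all pairs $(m,m')$.

\emph{Step 2: inside the two regions.} Integrate \eqref{eq:P2}, the right side over all pairs. By Lemma \ref{lem:good}(1) and \eqref{eq:iso},
\begin{align}
\int_{R^+}\tilde\phi(\xi)w_{30}\,d\tilde\nu^+&\le(0.6+o(1))V+CT^2q^{3/4}V^2\le0.61V,\label{eq:inV}\\
\frac1{q-1}\int_{R^0}\tilde\phi(m)w_{30}\,d\tilde\nu&\le0.6(Z+o(1))U+CT^2q^{3/4}U^2\le0.61\hat ZU.\label{eq:inU}
\end{align}
The map $F(m):=m-\pi(m)$ is equivariant, and $\tau(\bar m)\le\frac12\|F(m)+F(m')\|$ because $\Delta$ is convex. For $\bar m\in R^0$ we thus have
\[
e^s\tau(\bar m)^2w_{30}(\bar m)\le\tfrac{1.01}4\|F(m)+F(m')\|^2W+CT^2q^{3/4}\Gamma .
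\]
The mixed term integrates to zero by \eqref{eq:iso}. Hence
\begin{equation}\label{eq:inD}
\int_{R^0}\tau^2w_{30}\,d\tilde\nu\le0.51\hat ZD+CT^2q^{7/4}U^2\le0.51\hat ZD+CT^{-18}.
\end{equation}
Similarly, $e^s\le1+|s|+s^2e^{s_+}$, \eqref{eq:P1} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:inmass}
\begin{aligned}
\tilde\nu^+(R^+)&\le1+TV+2T^2q^{3/4}V^2=1+o(1),\\
\tilde\nu(R^0)&\le Z^2+TZ\sqrt q\,U+2T^2q^{7/4}U^2=Z^2+o(1).
\end{aligned}
\end{equation}

\emph{Step 3: the total mass.} The complement of $R^0$ is covered by the $q$ images of $\{u<0.4\}\subset R^+$, and $\tilde\nu=e^{-\tilde T(1-2u)}\tilde\nu^+$. Splitting at $u=T^{-2}$ and using \eqref{eq:inV} and \eqref{eq:inmass}, we find
\[
\tilde\nu\big((R^0)^c\big)\le(1+o(1))qe^{-\tilde T}+qe^{-0.2T}T^4V=qe^{-\tilde T}+o(1).
\]
For a lower bound write $\tilde Z=Z^2+\iint(e^s-1-s)\,d\nu\,d\nu$ with $s=K\skal{m,m'}$. Keep only the pairs in which both points are within $T^{-2}$ of the same $e_c$. By Lemma \ref{lem:good}(2) they contribute $(1+o(1))qe^{K-2T}=(1+o(1))qe^{-\tilde T}$. Thus
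\begin{equation}\label{eq:Ztilde}
\tilde Z=Z^2+qe^{-\tilde T}+o(1),\qquad Z^2\le\tilde Z\le2M^2 .
\end{equation}

\emph{Step 4: outside the two regions.} Here each of the two expansions controls what the other one leaves out. Let $(z,v,v^*)$ be either $(u,\xi,m)$ or $(x,m,\xi)$, and suppose $z\le0.4$. Then $\|v^*\|^2-\|v\|^2=1-2z$ and $\|v^*\|+\|v\|\ge1$, so $\|v^*\|\le\|v\|+1-2z$. Also $\|v^*\|^2\le4w_1$. Put
\[
\kappa:=e^{0.92\lambda-T}=q^{-0.99}e^{-0.08\lambda}.
\]
Distinguishing whether $z\le1/T$ or not, we obtain
\begin{equation}\label{eq:transfer}
e^{-\tilde T(1-2z)}\tilde\phi(v^*)\le4\kappa^{1-2z}e^{0.92\lambda\|v\|}w_1\le C(\kappa+\kappa^{0.2}T^2z^2)\,e^{0.92\lambda\|v\|}w_1 .
\end{equation}
Since $\lambda\ge T/200$, any fixed positive power of $e^{-\lambda}$ absorbs all powers of $T$.

With $z=u$, the bounds \eqref{eq:transfer}, \eqref{eq:split}, \eqref{eq:inV} and \eqref{eq:inmass} yield
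\[
\frac1{q-1}\int_{(R^0)^c}\tilde\phi(m)w_{29}\,d\tilde\nu\le C\kappa+C\kappa^{0.2}T^2V=o(q^{-0.98}T^{-10}).
\]
Since $\tau\le\|\xi\|$, we also have $\int_{(R^0)^c}\tau^2w_{30}\,d\tilde\nu\le qe^{-0.2T}V\le CT^{-10}$. Together with \eqref{eq:inU}, \eqref{eq:inD} and $\hat Z^2\le\max(1,\tilde Z)$, this proves the required bounds on $\tilde U$ and $\tilde D$.

With $z=x$, we use \eqref{eq:transfer}, \eqref{eq:split} and the identity $\int x^2e^{0.92\lambda\|m\|}w_{29}\,d\tilde\nu=\tilde U$, which follows from \eqref{eq:iso}. They give
\[
\int_{\{x\le0.4\}}\tilde\phi(\xi)w_{28}\,d\tilde\nu^+\le C\kappa(\tilde Z+T^2q\tilde U)+C\kappa^{0.2}T^2\tilde U=o(q^{-0.96}T^{-10}).
\]
With \eqref{eq:inV}, this proves the required bound on $\tilde V$.

\emph{Step 5: the loss of magnetization.} Now let $s=K\skal{\xi,\xi'}$ and $\bar u=\frac12(u+u')$. As $\xi$ is centered under $\nu^+$,
\[
\ell_i=\iint(e^s-1-s)\,\bar u^{\,i}\,d\nu^+d\nu^+,\qquad i=0,1 .
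\]
By \eqref{eq:P1}, the pairs with $\bar m\in R^+$ contribute $O(T^2q^{3/4}V^2)=O(q^{-1.17}T^{-18})$. The other pairs satisfy $u+u'\ge1.2$. For them we treat the terms $1+s$ and $e^s$ separately.

For the term $1+s$, note that $|1+s|\,|\bar u|^i\le CT(1+\|\xi\|)^2(1+\|\xi'\|)^2$, and that either $u,u'\ge0.1$ or $\max(u,u')\ge1.1$. We have
\[
\int_{\{u\ge0.1\}}(1+\|\xi\|)^2d\nu^+\le CV,\qquad\int_{\{u\ge1.1\}}(1+\|\xi\|)^2d\nu^+\le CV/q .
\]
For $q\le21$ the second bound follows from the first. For $q>21$, the condition $u\ge1.1$ forces $\tau\ge0.05$, and so $w\ge e^T\ge q/(2M)$. Therefore the term $1+s$ contributes $O(TV^2+TV/q)=O(q^{-1.9}T^{-9})$.

The term $e^s$ contributes $e^{-\tilde T}\int f_i(x)\,d\tilde\nu$, where $f_i(x):=(1-x)^ie^{2\tilde Tx}\eins_{x\le0.4}$. For all real $x$,
\[
|f_i(x)-1-f_i'(0)x|\le CT^2e^{0.8\tilde T}x^2 .
\]
As $\int x\,d\tilde\nu=0$ and $\int x^2d\tilde\nu\le\tilde U$, this contribution is $\tilde Ze^{-\tilde T}+O(T^2e^{-0.2T}\tilde U)$. Altogether,
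\[
\ell_i=\tilde Ze^{-\tilde T}+O(q^{-1.1}T^{-8}),\qquad i=0,1 .
\]
Since $e^{-T}=q^{-0.99}e^{-\lambda}$, we get $|\ell_i|<\ell$. So $(\tilde\nu,\tilde T)$ is almost good. The two formulas follow from the last display, \eqref{eq:Ztilde} and Lemma \ref{lem:norm}.
\end{proof}

\section{The order of the phase transition}

We can now state the main result. We write $f\asymp f'$ if $f/f'$ stays between two positive constants, which may depend on $q$ and $\sigma$.

\begin{thm}\label{thm:main}
For every $\eta\in(0,8/27)$ there are $\vep_0>0$ and $C_\eta<\infty$ such that the following holds for $0<\vep=2^{1-\sigma}-1\le\vep_0$ and all integers $q\ge3$. We have $0<\beta_c<\infty$, and:
\begin{enumerate}
\item If $\vep q\le8/27-\eta$, the transition is continuous. Moreover, at $\beta=\beta_c$,
\[
m(\beta_c,h)\asymp h^{\frac{1-\sigma}{1+\sigma}}\quad(h\downarrow0),\qquad\int\|m_{S_n}\|^2d\mu_n\asymp|S_n|^{\sigma-1}\quad(n\to\infty).
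\]
\item If $\vep q\ge8/27+\eta$, the transition is discontinuous, and
\[
m^*(\beta_c)\ge1-\frac{C_\eta}{\log q}>0 .
\]
Nevertheless, at $\beta=\beta_c$ we have $m_{S_n}\to0$ in $\mu_n$-probability.
\end{enumerate}
\end{thm}

Thus in the second case order and disorder coexist at $\beta_c$, as they do in the block model of \cite{KLS20}. The rest of this section is devoted to the proof.

We say that a state $(\nu,T)$ \emph{represents level $k$ with scale $\rho>0$} if $T=t_k\rho^2$ and $\nu/Z$ is the image of $P_k$ under $m\mapsto m/\rho$. By \eqref{eq:rec}, the new state of Proposition \ref{prop:step} then represents level $k+1$ with scale $(1-\delta)\rho$. The law $Q$ of $\rho m$ under $\nu^+$ has $H(Q|P_k)=T+\log Z$. So Lemma \ref{lem:press} gives
\begin{equation}\label{eq:presslow}
p(\beta,h)\ge p_k+h\rho-2^{-k}\log Z .
\end{equation}

\begin{lemma}\label{lem:start}
If $t_0$ exceeds an absolute constant and $qe^{-t_0}\le M$, then level $0$ is represented by a good state with scale $1-\delta_0$, where $\delta_0=O(1/q)$. As $t_0\to\infty$, it satisfies $T=t_0+o(1)$ and $Z=y+o(1)$.
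\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:norm} with $T=\tilde T=t_0$ and $\tilde\nu$ giving mass $e^{-t_0}$ to each $e_c$. Then $\tilde\nu^+$ gives mass $1$ to $e_1$ and mass $e^{-t_0\|\xi\|^2}$ to each other $e_c$, where $2\le\|\xi\|^2\le3$. Hence $0\le\ell_0,\ell_1\le2qe^{-2t_0}\le2Me^{-t_0}$ and $\tilde D=0$. With $\kappa$ as in Step 4 above, $\tilde U\le2\kappa$ and $\tilde V\le3q\kappa^2$. So the pair is almost good.
\end{proof}

Call a good state \emph{trapped} if $Z\le0.95$, $y\le0.01$ and $T\ge1/\vep$.

\begin{lemma}\label{lem:trap}
Let $\vep$ be smaller than a suitable absolute constant. If some level is represented by a trapped state, then $m^*>0$ in a neighborhood of $\beta$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:step} gives $T'=(1+\vep)T+o(1)\ge(1+\vep/2)T$ and $Z'\le0.95^2+0.01+o(1)$. So all later states are trapped, and their parameters $T$ grow geometrically. As $|\delta|\le2T^{-7}$ in each step, the scales converge to some $\rho_\infty>0$. By \eqref{eq:presslow}, $m^*(\beta)\ge\rho_\infty$.

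Now vary $\beta$, keeping the values of $T$, $\tilde T$ and $\tilde Z$ from the first of these steps, say from level $k$ to level $k+1$. The measure $\tilde\nu$ is $\tilde Z$ times the image of $P_{k+1}$ under $m\mapsto m(t_{k+1}/\tilde T)^{1/2}$. Its finitely many atoms and their weights depend continuously on $\beta$. So it stays almost good in a neighborhood of $\beta$, and there Lemma \ref{lem:norm} again produces a trapped state.
\end{proof}

From now on $o(1)$ refers to $\vep\to0$, uniformly in the level $k$ and in the values of $q$ under consideration. For $0\le y\le1/4$ let $z_\pm(y):=\frac12\pm\sqrt{1/4-y}$ be the fixed points of $z\mapsto z^2+y$, and put
\[
\mathcal K:=\{(z,y):0\le y\le1/4,\ 0\le z\le z_+(y)\}.
\]
Since $y=z_+(1-z_+)$, we have
\begin{equation}\label{eq:827}
\max_{(z,y)\in\mathcal K}2zy=\max_{1/2\le z\le1}2z^2(1-z)=\frac8{27},
\end{equation}
and the maximum is attained at $(z,y)=(2/3,2/9)$.

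\begin{proposition}\label{prop:orbit}
For small $\vep$ we have $0<\beta_c<\infty$. At $\beta=\beta_c$, every level $k$ is represented by a good state $(\nu_k,T_k)$ with scale $\rho_k=\prod_{j\le k}(1-\delta_j)$, and none of these states is trapped. The initial state is that of Lemma \ref{lem:start}. We have $1/T_k=o(1)$ and $Z_k,y_k\le1+o(1)$, and for $k\ge1$,
\begin{align}
Z_k&=Z_{k-1}^2+y_k+o(1),\label{eq:R1}\\
q\delta_k&=(Z_k+o(1))\,y_k+O(T_k^{-8}),\label{eq:R2}\\
q\log(T_k/T_{k-1})&=(1+o(1))\,\vep q-2Z_ky_k+o(1).\label{eq:R3}
\end{align}
If $\vep q$ is bounded by a fixed constant, then in addition $y_k=y_{k-1}+o(1)$ for $k\ge1$, and every $(Z_k,y_k)$ is within distance $o(1)$ of $\mathcal K$.
\end{proposition}

\begin{proof}
Note that $1+Y_0(b)=e^{bt_0}$. For small $\beta$ Lemma \ref{lem:D1} applies, and for large $\beta$ the initial state is trapped. So $0<\beta_c<\infty$. Every neighborhood of $\beta_c$ contains points with $m^*=0$ and points with $m^*>0$. Hence none of Lemmas \ref{lem:D1}, \ref{lem:D2} and \ref{lem:trap} can be applied at $\beta_c$.

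Fix a large number $T^\circ$ and let $\vep\le\vep(e^{4T^\circ})$. Then $t_0>2T^\circ$ and $qe^{-t_0}\le M$, so Lemma \ref{lem:start} provides the initial state. Suppose level $k$ is represented by a good state with $T_k\ge T^\circ-1$ and $Z_k\le2M^2$. By Lemma \ref{lem:good}(3),
\begin{equation}\label{eq:Ybounds}
Y_k(1)\le2q/Z_k,\qquad1+Y_k(2)\le e^{4T_k}.
\end{equation}
Since neither criterion of Section 3 applies, in fact $Z_k\le M$ and $T_k\ge T^\circ$. Proposition \ref{prop:step} now continues the induction. As $T^\circ$ was arbitrary, $1/T_k=o(1)$. This gives \eqref{eq:R1} and \eqref{eq:R2}. Formula \eqref{eq:R3} follows from $T_k=(1+\vep)(1-\delta_k)^2T_{k-1}$.

The sequence $Z_k$ is bounded and $Z_k\ge Z_{k-1}^2-o(1)$. So $Z_k\le1+o(1)$, and $y_k\le1+o(1)$ by Lemma \ref{lem:good}(2).

Finally let $\vep q$ be bounded. We have $T_k-T_{k-1}=\vep T_{k-1}+o(1)$, which is $o(1)$ if $T_{k-1}\le\vep^{-1/2}$. Otherwise $y_{k-1}$ and $y_k$ are both $o(1)$. In either case $y_k=y_{k-1}+o(1)$. For $(z,y)\in[0,2]^2\setminus\mathcal K$, the iterates of $z$ under $z\mapsto z^2+y$ tend to infinity. By compactness, on the points at distance at least $\eta$ from $\mathcal K$ they exceed $2$ within a number of steps depending only on $\eta$. By \eqref{eq:R1}, $(Z_k,y_k)$ cannot be such a point once $\vep$ is small.
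\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work at $\beta=\beta_c$.

(1) Put $z^\circ:=2/3-\eta$. Then $z^\circ\in(1/3,2/3)$, so $(z^\circ)^2+2/9<z^\circ$. We claim that for small $\vep$ and all $k$,
\begin{equation}\label{eq:barrier}
y_k<2/9\quad\Longrightarrow\quad Z_k\le z^\circ .
\end{equation}
For $k=0$ this holds because $Z_0=y_0+o(1)$. Let $k\ge1$ and $y_k<2/9$. If also $y_{k-1}<2/9$, then by induction $Z_k\le(z^\circ)^2+2/9+o(1)\le z^\circ$. If $y_{k-1}\ge2/9$, then $T_k>T_{k-1}$ and $y_k=2/9+o(1)$. In this case \eqref{eq:R3} gives $\frac49Z_k\le\frac8{27}-\eta+o(1)$, and again $Z_k\le z^\circ$.

If $T_k\ge1/\vep$ for some $k$, then $y_k\le\vep^{-1}e^{-1/\vep}\le0.01$, and the state is trapped by \eqref{eq:barrier}. This is impossible. So $1\le T_k\le1/\vep$ for all $k$, and \eqref{eq:Ybounds} gives $1+Y_k(2)\le e^{4/\vep}$.

By \eqref{eq:pressY}, $0\le2^k(p(\beta_c,0)-p_k)\le4/\vep$. Put $h_k:=2^{-k}\sqrt{t_k}=\sqrt{t_0}\,2^{-k(1+\sigma)/2}$ and $b:=4/\vep+1$. As $\rho_k\ge t_k^{-1/2}$, the bounds \eqref{eq:presslow} and \eqref{eq:pressY} give
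\[
h/h_k-b\le2^k\big(p(\beta_c,h)-p(\beta_c,0)\big)\le b+(h/h_k)^2
\]
for all $k$ and $h>0$. For small $h$ we may choose $k$ with $2b\le h/h_k\le4b$. This shows $p(\beta_c,h)-p(\beta_c,0)\asymp h^{2/(1+\sigma)}$. By convexity, $m(\beta_c,h)\asymp h^{(1-\sigma)/(1+\sigma)}$ and $m^*(\beta_c)=0$.

The bound on $Y_n(2)$ also gives $t_n\int\|m\|^2dP_n\le2/\vep$. By Lemma \ref{lem:good}(2), the same quantity is at least $T_ny_n/2\ge e^{-1/\vep}$. Since $t_n=t_0|S_n|^{1-\sigma}$, part (1) follows.

(2) If $\vep q\le4$, then $2Z_ky_k\le8/27+o(1)$ by \eqref{eq:827}. If $\vep q>4$, we use $2Z_ky_k\le2+o(1)$. In both cases \eqref{eq:R3} gives
\begin{equation}\label{eq:growth}
\log(T_k/T_{k-1})\ge\eta'\vep\qquad\text{for all }k\ge1,
\end{equation}
where $\eta'>0$ depends only on $\eta$. So $T_k\ge T_0(1+\eta'\vep k)$, and $T_0\ge\log q-o(1)$. Therefore
\[
\sum_{k\ge1}(y_k+T_k^{-8})\le\frac{C}{\eta'\vep\log q}.
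\]
By \eqref{eq:R2} and $\vep q\ge8/27$, we get $\sum_{k\ge0}|\delta_k|\le C_\eta/\log q$. Hence the scales converge to some $\rho_\infty\ge1-C_\eta/\log q$, and $m^*(\beta_c)\ge\rho_\infty$ by \eqref{eq:presslow}. This is positive for small $\vep$, since then $q$ is large.

Finally, for fixed $q$ and $\vep$ we have $T_k\to\infty$ as $k\to\infty$. No state is trapped, so $Z_k>0.95$ for large $k$. Thus $\int\|m\|^2dP_k\le\rho_k^2\,qU_k/Z_k\to0$.
\end{proof}

\section{The size of the jump}

Above the threshold the two fixed points no longer exist, but the critical orbit still slows down where they used to be. This is visible in the size of the jump.

\begin{thm}\label{thm:jump}
Let $\vep\to0$ and $\vep q\to a\in(8/27,\infty)$. Then $\beta_c=\log(4q)+o(1)$ and
\[
\big(1-m^*(\beta_c)\big)\log q\longrightarrow I(a):=\int_{1/2}^1\frac{z(2z-1)}{a-2z^2(1-z)}\,dz .
\]
\end{thm}

\begin{proof}
We first show $m^*(\beta_c)=\rho_\infty$. Apply the upper bound of Lemma \ref{lem:press} with $h=2^{-k}T_k/\rho_k$. Since $x\le1+g$, Lemma \ref{lem:good} gives
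\[
\frac{T_k}{\rho_k}\,m^*(\beta_c)\le\log\Big(\frac1{Z_k}\int e^{T_k(\|m\|^2+x)}d\nu_k\Big)\le T_k+\log\frac{2q+Z_k+1}{Z_k}.
\]
As $Z_k>0.95$ for large $k$, letting $k\to\infty$ yields $m^*(\beta_c)\le\rho_\infty$. The reverse inequality was shown above.

Next we locate the orbit. By \eqref{eq:growth}, $y_k$ decreases to $0$. Fix $\eta\in(0,1/4)$. We claim that for small $\vep$,
\begin{equation}\label{eq:branch}
y_k\le1/4-\eta\quad\Longrightarrow\quad Z_k>z^\circ:=z_+(y_k)-\eta .
\end{equation}
Indeed, $(z^\circ)^2+y_k-z^\circ=-\eta\,(z^\circ-z_-(y_k))\le-\eta^{3/2}$. So if $Z_k\le z^\circ$, then \eqref{eq:R1} gives $Z_j\le z^\circ\le1-\eta$ for all $j\ge k$. Hence $Z_{j+1}\le(1-\eta)Z_j+y_{j+1}+o(1)$, and the orbit is eventually trapped. This contradiction proves \eqref{eq:branch}.

Since $Z_0=y_0+o(1)$ and the orbit stays within $o(1)$ of $\mathcal K$, we conclude that $y_0\to1/4$, and that $Z_k=z_+(y_k)+o(1)$ whenever $y_k\le1/4-\eta$. In particular $t_0=\log(4q)+o(1)$. As $\vep\log q\to0$, the same holds for $\beta_c$.

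By \eqref{eq:R2}, \eqref{eq:growth} and $\sum_k|\delta_k|=O(1/\log q)$,
\[
(1-\rho_\infty)\log q=\frac{\log q}q\sum_{k\ge1}Z_ky_k+o(1).
\]
We have $y_{k-1}-y_k=y_k(e^{T_k-T_{k-1}}-1)$. By \eqref{eq:growth}, each term $q^{-1}\log q\cdot Z_ky_k$ is thus at most a constant, depending on $a$, times $y_{k-1}-y_k$. So the terms with $y_k\notin[\eta,1/4-\eta]$ contribute at most a constant times $\eta+o(1)$. For the other terms $T_{k-1}=(1+o(1))\log q$, and \eqref{eq:R3} gives
\[
y_{k-1}-y_k=\frac{\log q}q\,y_k\big(a-2y_kz_+(y_k)+o(1)\big).
\]
They form a Riemann sum with mesh $o(1)$. Letting $\vep\to0$ and then $\eta\to0$, we obtain the limit
\[
\int_0^{1/4}\frac{z_+(y)}{a-2yz_+(y)}\,dy .
\]
The substitution $y=z(1-z)$ turns this into $I(a)$.
\end{proof}

\begin{rem}
Expanding the denominator around $z=2/3$ shows that
\[
I(a)\sim\frac{\sqrt2\,\pi}{9\sqrt{a-8/27}}\qquad\text{as }a\downarrow8/27 .
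\]
So the limit of $-\log m^*(\beta_c)\cdot\log q$ diverges like the inverse square root of the distance to the threshold. This is the singularity associated with a collision of fixed points \cite{CNS80}. On $\mathbb Z^2$ it appears in Baxter's formula for the jump \cite{Bax82}, where $-\log m^*(\beta_c)$ is of order $(q-4)^{-1/2}$ as $q\downarrow4$.
\end{rem}

\begin{thebibliography}{DGHMT21}

\bibitem[ACCN88]{ACCN88} M.~Aizenman, J.~T. Chayes, L.~Chayes, and C.~M. Newman. Discontinuity of the magnetization in one-dimensional $1/|x-y|^2$ Ising and Potts models. \emph{J. Stat. Phys.} 50 (1988).

\bibitem[AB81]{AB81} D.~Andelman and A.~N. Berker. $q$-state Potts models in $d$ dimensions: Migdal--Kadanoff approximation. \emph{J. Phys. A} 14 (1981).

\bibitem[Bax82]{Bax82} R.~J. Baxter. Magnetisation discontinuity of the two-dimensional Potts model. \emph{J. Phys. A} 15 (1982).

\bibitem[BDD99]{BDD99} E.~Bayong, H.~T. Diep, and V.~Dotsenko. Potts model with long-range interactions in one dimension. \emph{Phys. Rev. Lett.} 83 (1999).

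\bibitem[BAA80]{BAA80} A.~N. Berker, D.~Andelman, and A.~Aharony. First- and second-order phase transitions of infinite-state Potts models in one dimension. \emph{J. Phys. A} 13 (1980), L413--L418.

\bibitem[BC03]{BC03} M.~Biskup and L.~Chayes. Rigorous analysis of discontinuous phase transitions via mean-field bounds. \emph{Comm. Math. Phys.} 238 (2003).

\bibitem[BCC06]{BCC06} M.~Biskup, L.~Chayes, and N.~Crawford. Mean-field driven first-order phase transitions in systems with long-range interactions. \emph{J. Stat. Phys.} 122 (2006).

\bibitem[BS75]{BS75} P.~M. Bleher and Ya.~G. Sinai. Critical indices for Dyson's asymptotically-hierarchical models. \emph{Comm. Math. Phys.} 45 (1975).

\bibitem[Car81]{Car81} J.~L. Cardy. One-dimensional models with $1/r^2$ interactions. \emph{J. Phys. A} 14 (1981).

\bibitem[CNS80]{CNS80} J.~L. Cardy, M.~Nauenberg, and D.~J. Scalapino. Scaling theory of the Potts-model multicritical point. \emph{Phys. Rev. B} 22 (1980).

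\bibitem[DGHMT21]{DGHMT21} H.~Duminil-Copin, M.~Gagnebin, M.~Harel, I.~Manolescu, and V.~Tassion. Discontinuity of the phase transition for the planar random-cluster and Potts models with $q>4$. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 54 (2021).

\bibitem[DST17]{DST17} H.~Duminil-Copin, V.~Sidoravicius, and V.~Tassion. Continuity of the phase transition for planar random-cluster and Potts models with $1\le q\le4$. \emph{Comm. Math. Phys.} 349 (2017).

\bibitem[Dys69]{Dys69} F.~J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. \emph{Comm. Math. Phys.} 12 (1969).

\bibitem[EW90]{EW90} R.~S. Ellis and K.~Wang. Limit theorems for the empirical vector of the Curie--Weiss--Potts model. \emph{Stochastic Process. Appl.} 35 (1990).

\bibitem[Hut24]{Hut24} T.~Hutchcroft. The critical two-point function for long-range percolation on the hierarchical lattice. \emph{Ann. Appl. Probab.} 34 (2024).

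\bibitem[JLS21]{JLS21} J.~Jalowy, M.~L\"owe, and H.~Sambale. Fluctuations of the magnetization in the block Potts model. arXiv:2103.16421.

\bibitem[Kim80]{Kim80} D.~Kim. Fixed points of the hierarchical Potts model. \emph{J. Phys. A} 13 (1980).

\bibitem[KLS20]{KLS20} H.~Kn\"opfel, M.~L\"owe, and H.~Sambale. Large deviations and a phase transition in the block spin Potts models. arXiv:2010.15542.

\bibitem[KW94]{KW94} H.~Koch and P.~Wittwer. A nontrivial renormalization group fixed point for the Dyson--Baker hierarchical model. \emph{Comm. Math. Phys.} 164 (1994).

\bibitem[Kos76]{Kos76} J.~M. Kosterlitz. Phase transitions in long-range ferromagnetic chains. \emph{Phys. Rev. Lett.} 37 (1976).

\bibitem[KS82]{KS82} R.~Koteck\'y and S.~B. Shlosman. First-order phase transitions in large entropy lattice models. \emph{Comm. Math. Phys.} 83 (1982).

\bibitem[NBRS79]{NBRS79} B.~Nienhuis, A.~N. Berker, E.~K. Riedel, and M.~Schick. First- and second-order phase transitions in Potts models: renormalization-group solution. \emph{Phys. Rev. Lett.} 43 (1979).

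\end{thebibliography}

\end{document}
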